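# VORONOI WEIGHTS IN TRIGONOMETRIC SAMPLING ARE OF SECOND ORDER EXACTLY FOR INNER PRODUCT NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Böttcher and Potts showed that Voronoi weighted sampling of a random trigonometric polynomial of degree $M$ in $d$ variables is well conditioned with high probability if the mesh norm satisfies $\delta\le\gamma/M$. We determine how far their estimate can be improved. For the worst knots, the best constant $C$ such that $\|\Delta p\|\le C\|\Delta y\|$ holds with probability $1-\theta\ge 3/4$ exceeds $1$ by at least a constant multiple of
$$\big(\beta M\delta+(M\delta)^2\big)\min\Big\{1,\sqrt{\log(1/\theta)/(2M+1)^d}\Big\}.$$
A matching upper bound holds whenever this quantity is small. The number $\beta$ depends on the norm that defines the Voronoi regions, and it vanishes if and only if this norm comes from an inner product. Thus for $d\ge2$ the classical first order bound has the right order for the maximum norm, while Euclidean regions give second order for all knots. The same alternative governs the mean square error for sufficiently many independent uniform knots.

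**Key words.** condition number, nonuniform sampling, Voronoi weights, Marcinkiewicz–Zygmund inequality, inner product norm, random knots

**AMS subject classifications.** 65F35, 94A20, 42A15, 46C15, 60D05

## 1. The general setting

Let $A$ be a complex $r\times n$ matrix with $n\ge3$, scaled so that $H=A^*A-I$ has trace zero. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_{\rm F}$ for the Frobenius norm. Draw a solution $p$ of $Ap=y$ and a perturbation $\widetilde p$ independently and uniformly from balls about the origin of $\mathbb C^n$. The relative errors are
$$\|\Delta p\|=\|\widetilde p\|/\|p\|,\qquad \|\Delta y\|=\|A\widetilde p\|/\|Ap\|.$$
For $0\le\theta\le1/4$, put
$$C_\theta(A)=\inf\big\{C:\ \mathbb P(\|\Delta p\|\le C\|\Delta y\|)\ge1-\theta\big\}.$$
In particular, $C_0(A)$ is the condition number $\kappa(A)$.

Böttcher and Potts [6] bounded $C_\theta(A)$ by combining a variance estimate from [5] with Chebyshev's inequality. Our aim, reached in Theorem 5.2, is to find its true size for their weighted sampling system. We first derive a two-sided estimate from known moment inequalities.

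**LEMMA 1.1.** *Let $\ell=\min\{n,\log(1/\theta)\}$. There are absolute constants $c_1,c_2>0$ such that*
$$C_\theta(A)^2\ge1+\frac{c_1\sqrt\ell\,\|H\|_{\rm F}}{n(1+\|H\|)},\tag{1.1}$$
*and such that $C_\theta(A)\le1+2t$ whenever $t:=c_2\|H\|\sqrt{\ell/n}\le1/2$.*

*Proof.* We may assume $H\ne0$. Put $Y=\langle Hp,p\rangle/\|p\|^2$, define $\widetilde Y$ likewise, and let $V=Y-\widetilde Y$. Then
$$\frac{\|\Delta p\|^2}{\|\Delta y\|^2}=\frac{1+Y}{1+\widetilde Y}=1+\frac V{1+\widetilde Y}.\tag{1.2}$$
Let $\lambda_i$ be the eigenvalues of $H$. We can realize $Y$ as $\sum\lambda_iE_i/G$, where the $E_i$ are independent standard exponential variables and $G=\sum E_i$ is independent of $Y$. For $2\le s\le2n$ we have $n\le\|G\|_{L^s}\le3n$.

Symmetrizing a centered variable changes its $L^s$ norm by a factor between $1$ and $2$. By [10], for independent symmetric exponential variables $\mathcal E_i$ and $s\ge2$, the $L^s$ norm of $\sum\lambda_i\mathcal E_i$ is comparable to $\sqrt s\,\|\lambda\|+s\|\lambda\|_\infty$. Hence, with absolute constants,
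$$\|Y\|_{L^s}\asymp\|V\|_{L^s}\asymp\frac{\sqrt s\,\|H\|_{\rm F}+s\|H\|}{n}\qquad(2\le s\le2n).\tag{1.3}$$

If $\ell<n$ and $c_2$ is large enough, Markov's inequality with $s=2\ell$ gives $\mathbb P(|Y|>t)\le\theta^2\le\theta/2$. If $\ell=n$, then $|Y|\le\|H\|\le t$ surely. The upper bound now follows from (1.2).

The Paley–Zygmund inequality for $|V|^s$, together with (1.3) and the symmetry of $V$, gives an absolute $c_3\ge1$ such that
$$\mathbb P\big(V>\tfrac12\|V\|_{L^s}\big)>e^{-c_3s}\qquad(2\le s\le n).$$
If $\ell\ge2c_3$, take $s=\ell/c_3$. If $\ell<2c_3$, note that $V$ is a linear image of the uniform distribution on a product of two simplices. Its density is therefore log-concave, and so is bounded by the reciprocal of its standard deviation [14, Lemma 5.5]. Thus $\mathbb P(V>\|V\|_{L^2}/5)\ge3/10$. In both cases $V>c_1\sqrt\ell\,\|H\|_{\rm F}/n$ with probability greater than $\theta$, and (1.2) yields (1.1). $\square$

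## 2. Sampling with Voronoi weights

Let $M\ge1$, $\Pi_M=\{-M,\dots,M\}$ and $n=(2M+1)^d$. We identify $p\in\mathbb C^n$ with the polynomial
$$p(x)=\sum_{k\in\Pi_M^d}p_ke^{2\pi ik\cdot x}$$
on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, so that $\|p\|$ is also its $L^2$ norm. A set of knots $X=\{x_1,\dots,x_r\}\subset\mathbb T^d$ is viewed as a periodic subset of $\mathbb R^d$. As in [6], its mesh norm is twice the largest $\ell^\infty$ distance from a point to $X$. Its separation distance is the least $\ell^\infty$ distance between two knots.

Voronoi regions require a choice of norm. Let $N$ be a norm on $\mathbb R^d$ with
$$K^{-1}\|x\|\le N(x)\le K\|x\|.$$
Choose a periodic measurable field $u$ such that $x+u(x)$ is an $N$-nearest knot to $x$. The weight $w_j$ is the measure of $\{x\in\mathbb T^d:x+u(x)=x_j\}$. Our upper bounds hold however ties are broken. By Fubini's theorem, the bisector of almost every pair of points is a null set, and this will let us avoid ties in the lower bounds.

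From now on $A=\sqrt WU$, where $U=(e^{2\pi ik\cdot x_j})_{j,k}$ and $W=\operatorname{diag}(w_j)$. The matrix $A^*A$ is Toeplitz with entries $\widehat w(k-k')$, where
$$\widehat w(k)=\sum_jw_je^{-2\pi ik\cdot x_j}.$$
Since $\widehat w(0)=1$, the matrix $H$ has zero diagonal. Counting entries gives
$$2^{-d}\sum_{0\ne k\in\Pi_M^d}|\widehat w(k)|^2\le\frac{\|H\|_{\rm F}^2}n\le\sum_{0\ne k\in\Pi_{2M}^d}|\widehat w(k)|^2.\tag{2.1}$$

Put $\sigma=2\pi\sqrt d\,M$ and $\tau=\sigma\sup\|u\|$. For the Euclidean and maximum norms, mesh norm at most $\delta$ implies $\tau\le\pi dM\delta$. The standard estimate is
$$2-e^\tau\le\|Ap\|/\|p\|\le e^\tau.\tag{2.2}$$
It goes back to Gröchenig [11], see also [4], and its dimension-free form is due to Adcock, Gataric and Hansen [1]. It gives $\|H\|=O(M\delta)$.

For $d=1$ the weights are those of the trapezoidal rule, whose second order is classical. For $d\ge2$ and arbitrary knots, the bounds known to us are of first order, including the quadrature estimate in [3]. Wind-Andersen [17] observes that Voronoi weights can be accurate on low modes for small perturbations of a uniform grid.

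The order turns out to be decided by the following number. Let $N^*$ be the dual norm, and call $(z,\xi)$ a *norming pair* if $N(z)=N^*(\xi)=\xi\cdot z=1$. Define
$$\beta=\min_{L\in\mathbb R^{d\times d}}\ \max_{(z,\xi)\text{ norming}}\|z-L\xi\|,\qquad\omega(t)=\beta t+t^2.\tag{2.3}$$
Taking $L=0$ shows that $\beta\le K$, and therefore a minimizing matrix satisfies $\|L\|\le2K^2$.

If $\beta=0$, then $\xi\cdot L\xi=1$ on the unit sphere of $N^*$, so $(N^*)^2$ is a quadratic form. Conversely, if $N(x)^2=x\cdot L^{-1}x$ with $L$ positive definite, then $z=L\xi$ for all norming pairs. Thus *$\beta=0$ if and only if $N$ comes from an inner product.*

We fix $\gamma>0$ and always assume $0<\delta\le\gamma/M$. Through Section 5, the letters $b,B$ stand for positive constants that depend only on $d,K,\gamma$ and may change from line to line.

## 3. The spectral norm

Estimate (2.2) comes from a Taylor expansion. For the Euclidean norm, $u$ is a gradient, so the linear term can be integrated by parts. This gradient structure is familiar from centroidal Voronoi tessellations [8]. It also underlies Sibson's identity [16] and the conservation law for Voronoi centroids in [9].

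**THEOREM 3.1.** *For all knots of mesh norm at most $\delta$,*
$$\|H\|\le B\,\omega(M\delta).\tag{3.1}$$
*If $N$ is the Euclidean norm, then for all knots and in every dimension,*
$$2-e^\tau+\tau-\frac{\tau^2}2\le\frac{\|Ap\|}{\|p\|}\le e^\tau-\tau+\tau^2.\tag{3.2}$$

*Proof.* Let $D(x)=N(u(x))$, $\varrho=\max D$ and $\varphi=D^2/2$. The function $D$ is $1$-Lipschitz with respect to $N$, and hence differentiable almost everywhere. At a point $x\notin X$ of differentiability, $\xi=-\nabla D(x)$ satisfies $N^*(\xi)\le1$. Since $D(x+su(x))=(1-s)D(x)$ for $0\le s\le1$, we also have $\xi\cdot u=D$. So $(u/D,\xi)$ is a norming pair. With a minimizing $L$ from (2.3), this gives
$$\|u+L\nabla\varphi\|\le\beta\varrho\quad\text{almost everywhere}.\tag{3.3}$$

Let $\|p\|=1$, and let $f_m(x)$ be the $m$th derivative of $s\mapsto p(x+su(x))$ at $s=0$. The Cauchy–Schwarz inequality and Parseval's identity give $\|f_m\|_{L^2}\le\tau^m$. Moreover,
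$$\|Ap\|=\|p(\cdot+u(\cdot))\|_{L^2}=\Big\|\sum_{m\ge0}f_m/m!\Big\|_{L^2}.$$
Put $\Lambda=\operatorname{Re}\langle f_1,p\rangle$. Then
$$1+\Lambda\le\|p+f_1\|_{L^2}\le(1+2\Lambda+\tau^2)^{1/2}\le1+\Lambda+\tau^2/2,$$
and consequently
$$\Lambda-(e^\tau-1-\tau)\le\|Ap\|-1\le\Lambda+\frac{\tau^2}2+(e^\tau-1-\tau).\tag{3.4}$$

Let $g=|p|^2$ and $\mathcal L=\sum L_{ij}\partial_i\partial_j$. Integrating by parts and using $\int\mathcal Lg=0$, we get
$$2\Lambda=\int u\cdot\nabla g=\int(u+L\nabla\varphi)\cdot\nabla g+\int\Big(\varphi-\frac{\varrho^2}4\Big)\mathcal Lg.$$
Here $\int\|\nabla g\|\le2\sigma$ and $|\varphi-\varrho^2/4|\le\varrho^2/4$. The identity
$$\mathcal Lg=2\operatorname{Re}\Big(\overline p\,\mathcal Lp+\sum L_{ij}\,\partial_ip\,\overline{\partial_jp}\Big)$$
shows that $\int|\mathcal Lg|\le4\|L\|\sigma^2$. By (3.3),
$$|\Lambda|\le\beta\sigma\varrho+\tfrac12\|L\|\sigma^2\varrho^2.$$
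Both $\sigma\varrho$ and $\tau$ are at most $BM\delta\le B\gamma$, so (3.4) implies (3.1). For the Euclidean norm we have $\beta=0$, $L=I$ and $\sigma\varrho=\tau$, which gives (3.2). $\square$

The two sides of (3.2) are $1-\tau^2+O(\tau^3)$ and $1+\frac32\tau^2+O(\tau^3)$. The left side is positive for $\tau\le0.91$, whereas (2.2) requires $\tau<\log2=0.693\ldots$ The proof applies to any set of frequencies in the ball $2\pi\|k\|\le\sigma$.

## 4. Holes

For the lower bounds we remove the knots from a small convex set and follow their weight to its boundary. Unless $\beta=0$, the set can be chosen so that the center of mass moves.

Let $Q=[-\frac12,\frac12)^d$, $a=1/(8K^2)$ and $0<\varepsilon<1/(8K)$. A *hole* is a nonempty open convex subset $S$ of $\{\|x\|<a\}$. Nets and neighborhoods are taken with respect to $N$. The closed $\varepsilon$-neighborhood $S_\varepsilon$ of $S$ lies in $\{\|x\|<1/4\}$.

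A *pattern* consists of a finite $\varepsilon$-net $Z\subset Q\setminus S$ of $Q\setminus S$ and finite sets $F,F'\subset S$, such that the bisector of any two of these points is null. Let $X$ and $X'$ be locally finite subsets of $\mathbb R^d$ that agree outside $Q$ and meet $Q$ in $Z\cup F$ and $Z\cup F'$, respectively.

**LEMMA 4.1.** *For both $X$ and $X'$, a point outside $S_\varepsilon$ has no nearest knot in $S$, and a point of $Q$ has all its nearest knots at Euclidean distance less than $1/4$.*

*Proof.* If $y\in S$ is a nearest knot to $x$, then it is a nearest knot to every point of the segment $[y,x]$. The points of this segment in $Q\setminus S$ are therefore within $\varepsilon$ of $y$. In particular, the segment cannot meet the sphere $\|\cdot\|=1/4$. Hence $x\in Q$, and so $x\in S_\varepsilon$.

Every point of $Q$ is within $Ka+\varepsilon$ of $Z$. Its nearest knots thus have Euclidean distance at most $K^2a+K\varepsilon<1/4$ from it. $\square$

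Let $u,u'$ be the fields belonging to $X,X'$. By the lemma, passing from $X$ to $X'$ changes the measure $\sum w_j\delta_{x_j}$ by the signed measure $\eta$ given by
$$\int g\,d\eta=\int_{S_\varepsilon}\big(g(x+u'(x))-g(x+u(x))\big)\,dx.\tag{4.1}$$
This measure is supported in $Q$, has total mass $0$ and total variation at most $2$. It depends only on the pattern, and not on the knots outside $Q$. Changes of this kind in disjoint translates of $Q$ therefore add up. We write $\widehat\eta(\xi)=\int e^{-2\pi i\xi\cdot y}\,d\eta(y)$.

Call a pattern *extreme* if $F$ is an $\varepsilon$-net of $S$ and all points of $F'$ are within $\varepsilon$ of $\partial S$. The set $F'$ may be empty.

**LEMMA 4.2.** (a) *If $\beta>0$, there are a hole and an $\varepsilon$ such that $\|\int y\,d\eta\|\ge b\beta$ for all extreme patterns.*

(b) *For every $N$, there are a hole and an $\varepsilon$ such that $\int\|y\|^2d\eta\ge b$ for all extreme patterns.*

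*Proof.* Fix a hole and consider any sequence of extreme patterns with $\varepsilon\to0$. The measure of $S_\varepsilon\setminus S$ tends to zero, and $u\to0$ on $S$. For $x\in S$, let $D(x)$ be the $N$-distance to the complement of $S$. Then $N(u'(x))\le D(x)+\varepsilon$, and $x+u'(x)$ is within $\varepsilon$ of the complement. Every limit point of $x+u'(x)$ is thus a nearest point to $x$ in the complement, and lies on $\partial S$. As the sequence is arbitrary, it suffices to compute the limits in (4.1) by dominated convergence.

For (b), take $S=\{\|x\|<a\}$. The limit is $\int_S(a^2-\|x\|^2)\,dx>0$.

For (a), call a unit vector $\xi$ of $N^*$ *regular* if it belongs to exactly one norming pair $(z,\xi)$. This means that $N^*$ is differentiable at $\xi$, with gradient $z$. Regular vectors are dense in the unit sphere of $N^*$, and every subgradient at a point lies in the closed convex hull of the limits of gradients at nearby points [15, Theorems 25.5 and 25.6]. Hence, for every matrix $L$, the supremum of $\|z-L\xi\|$ over pairs with regular $\xi$ is at least $\beta$.

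Put $h=a/(2\sqrt dK)$. Choose norming pairs $(z_i,\xi_i)$, $1\le i\le d$, with regular $\xi_i$ whose directions are so close to the coordinate axes that
$$P=\{x:|\xi_i\cdot x|<h\text{ for }1\le i\le d\}\subset\{\|x\|<a\}.$$
Define $L$ by $L\xi_i=z_i$. Then choose a norming pair $(z_0,\xi_0)$ with regular $\xi_0$ and $\|z_0-L\xi_0\|\ge\beta/2$. Necessarily $\xi_0\ne\pm\xi_i$ for $i\ge1$. Our hole is half of the parallelepiped:
$$S=\{x\in P:\xi_0\cdot x<0\}.$$

For this hole, $D(x)$ is the minimum of $-\xi_0\cdot x$ and the numbers $h\mp\xi_i\cdot x$. For almost every $x$, the minimum is attained for just one normal $\xi(x)\in\{\xi_0,\pm\xi_1,\dots,\pm\xi_d\}$. Let $z(x)$ be its partner in a norming pair. By regularity, $x+D(x)z(x)$ is the only nearest point in the complement.

Since $D\xi=-\nabla(D^2/2)$ and $D$ vanishes on $\partial S$, we have $\int_SD\xi=0$. Therefore
$$\int y\,d\eta\ \longrightarrow\ \int_SDz=\int_SD\,(z-L\xi)=(z_0-L\xi_0)\int_{\{\xi(x)=\xi_0\}}D.$$
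On the $N$-ball with center $-hz_0/4$ and radius $h/8$, we have $\xi(x)=\xi_0$ and $D\ge h/8$. So the last integral is at least $b$. $\square$

For the Euclidean norm, Sibson's identity [16] says that inserting a knot never moves the center of mass. Part (a) is a quantitative converse. Inner product norms have also been characterized by the convexity of the Voronoi regions of lattices [12]. Lattices cannot detect the present effect, because their regions are centrally symmetric for every norm.

**LEMMA 4.3.** *Let $m$ be a positive integer and $t=M/m$. For the extreme patterns of Lemma 4.2,*
$$\Big(\frac1n\sum_{k\in\Pi_M^d}|\widehat\eta(k/m)|^2\Big)^{1/2}\ge\begin{cases}b\beta t-Bt^3&\text{in case (a)},\\ bt^2-Bt^4&\text{in case (b)}.\end{cases}$$

*Proof.* Taylor expansion of the imaginary and real parts of $\widehat\eta$ gives
$$|\widehat\eta(\xi)|\ge2\pi\Big|\xi\cdot\!\int y\,d\eta\Big|-B\|\xi\|^3,\qquad
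|\widehat\eta(\xi)|\ge2\pi^2\!\int(\xi\cdot y)^2d\eta-B\|\xi\|^4.$$
For $v\in\mathbb R^d$, the mean of $(k\cdot v)^2$ over $\Pi_M^d$ is $M(M+1)\|v\|^2/3$. Put $\xi=k/m$, take the quadratic mean in the first inequality and the arithmetic mean in the second, and apply Lemma 4.2. $\square$

## 5. The system $\sqrt WUp=y$

We now show that the order in (3.1) is attained, even by the quadratic mean of the eigenvalues of $H$.

**THEOREM 5.1.** *For all $M\ge1$ and $0<\delta\le\gamma/M$, there are knots of mesh norm at most $\delta$ such that*
$$\|H\|_{\rm F}\ge b\sqrt n\,\omega(M\delta).$$
*Their Voronoi regions overlap only in null sets. Their separation distance is at least $b_N\delta$, where $b_N>0$ may depend on $N$ but not on $M$ or $\delta$.*

*Proof.* For each applicable case of Lemma 4.2, fix an extreme pattern with $F'=\emptyset$. Choose it generically, so that integer translates of any two distinct points of $Z\cup F$ have null bisectors. By Lemma 4.1, two translates of the same point will never both be nearest knots.

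Let $m=\lceil B_0/\delta\rceil$, where $B_0\ge2$ is large in terms of $d,K,\gamma$. Then $t=M/m$ satisfies
$$\frac{M\delta}{B_0+\gamma}\le t\le\frac\gamma{B_0}<1.$$
Use the pattern of case (a) if $\beta\ge t$, and that of case (b) otherwise. In either case the error term of Lemma 4.3 is at most half the main term. Hence some $k\in\Pi_M^d$ satisfies
$$|\widehat\eta(k/m)|\ge b\,\omega(M\delta).$$
Since $\widehat\eta(0)=0$ and $M<m$, we have $k\notin m\mathbb Z^d$.

Tile $\mathbb T^d$ by the cubes $(j+Q)/m$, $j\in\{0,\dots,m-1\}^d$, and place the knots $(j+(Z\cup F))/m$ in each. The weights are then $1/m$-periodic, so $\widehat w(k)=0$. Now empty the holes with index in
$$J=\{j:\cos(2\pi k\cdot j/m)>0\}.$$
By (4.1), the remaining knots have
$$\widehat w(k)=\widehat\eta(k/m)\,m^{-d}\sum_{j\in J}e^{-2\pi ik\cdot j/m}.\tag{5.1}$$
The cosines sum to zero over all $j$. The real part of the sum in (5.1) is therefore
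$$\frac12\sum_j|\cos(2\pi k\cdot j/m)|\ge\frac12\sum_j\cos^2(2\pi k\cdot j/m)\ge\frac{m^d}4.\tag{5.2}$$
The norm estimate follows from (2.1).

Every cube contains a knot, so the mesh norm is at most $2/m\le\delta$. The knots are contained in one of two fixed periodic sets scaled by $1/m$, which gives the separation. $\square$

Here is our main result.

**THEOREM 5.2.** *Let $M\ge1$, $0<\delta\le\gamma/M$ and $0\le\theta\le1/4$, and put*
$$\Phi=\big(\beta M\delta+(M\delta)^2\big)\min\Big\{1,\sqrt{\log(1/\theta)/n}\Big\}.$$
*With constants depending only on $d,K,\gamma$, the following hold.*

(a) *If $\Phi\le b$, then $C_\theta(\sqrt WU)\le1+B\Phi$ for all knots of mesh norm at most $\delta$.*

(b) *The knots of Theorem 5.1, which do not depend on $\theta$, satisfy $C_\theta(\sqrt WU)\ge1+b\Phi$.*

*Proof.* Part (a) follows from (3.1) and Lemma 1.1. For (b), insert Theorem 5.1 into (1.1). Since $\|H\|\le B$ by (3.1), we obtain $C_\theta^2\ge1+b\Phi$. As $\Phi\le B$, taking the square root only changes the constant. $\square$

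Fix $N$, and let $\nu=2$ if $N$ comes from an inner product and $\nu=1$ otherwise. The case $\theta=0$ says that, for small $M\delta$,
$$\sup\kappa(\sqrt WU)-1\asymp(M\delta)^\nu,$$
where the supremum is over all knots of mesh norm at most $\delta$.

The theorem also corrects the rates printed in [6, Theorem 7.1], which are $C_M=1+O(M^{-d/2})$ with probability $1-O(M^{-d/2})$. The proof there takes $\varepsilon=M^{-d/2}$, and for this choice the Chebyshev bound does not tend to $1$. The qualitative conclusion of that theorem is valid, but a logarithm is unavoidable.

**COROLLARY 5.3.** *Fix $N$ and $\gamma$. For large $M$ and all knots of mesh norm at most $\gamma/M$,*
$$\mathbb P\Big(\|\Delta p\|\le\big(1+BM^{-d/2}\sqrt{\log M}\big)\|\Delta y\|\Big)\ge1-M^{-d/2}.$$
*There is a sequence of such knot sets for which $\mathbb P(\|\Delta p\|\le C_M\|\Delta y\|)\ge1-O(M^{-d/2})$ forces $C_M\ge1+bM^{-d/2}\sqrt{\log M}$ for all large $M$.*

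*Proof.* Apply Theorem 5.2 with $\delta=\gamma/M$ and with $\theta$ a constant multiple of $M^{-d/2}$. $\square$

## 6. Random knots

The loss of one order also occurs for typical knots. As in [4], let $x_1,\dots,x_r$ be independent and uniform on $\mathbb T^d$. The weights are almost surely unambiguous. With $p$ independent of the knots, consider
$$\mathcal R=\mathbb E\,\frac{\|U^*WUp-p\|^2}{\|p\|^2}=\frac{\mathbb E\|H\|_{\rm F}^2}n.$$
This is the mean square relative error of reconstructing $p$ by applying $U^*W$ to its samples. Equal weights $1/r$ would give $(n-1)/r$.

The suppression of large scale fluctuations by Euclidean Voronoi weights has been studied in [9] and [13]. Our main point here is the lower bound for the other norms. Its proof uses a conditioning method from geometric probability [2].

**THEOREM 6.1.** *There are constants $b,B>0$, depending only on $d$ and $N$, such that for $M\ge1$ and $r\ge Bn$,*
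$$b\,(n/r)^{1+2\nu/d}\le\mathcal R\le B\,(n/r)^{1+2\nu/d}.$$

*Proof.* By translation invariance, $\mathbb E\widehat w(k)=0$ for $k\ne0$. In view of (2.1), we must estimate variances. Put $h=r^{-1/d}$.

For the upper bound, let $0\ne k\in\Pi_{2M}^d$ and write
$$\widehat w(k)=\int e^{-2\pi ik\cdot x}\,G(u(x))\,dx,\qquad G(u)=e^{-2\pi ik\cdot u}-1.$$
If $\nu=2$, then $u=-L\nabla\varphi$ by (3.3). Integration by parts shows that we may then use instead
$$G(u)=e^{-2\pi ik\cdot u}-1+2\pi ik\cdot u-2\pi^2(k\cdot Lk)N(u)^2.$$
In both cases $|G(u)|\le BM^\nu N(u)^\nu$.

Let $s(x)$ and $D_1(x)$ be the $N$-distances on the torus from $x$ to $x_1$ and to the set of the other knots. Deleting $x_1$ changes $\widehat w(k)$ by at most
$$BM^\nu\int D_1(x)^\nu\,\mathbf 1_{\{D_1(x)\ge s(x)\}}\,dx.$$
We have $\mathbb P(D_1(x)\ge s)\le e^{-b(s/h)^d}$ for all $s\ge0$. Given $x_1$, the integrand therefore has $L^2(\mathbb P)$ norm at most $Bh^\nu e^{-b(s(x)/h)^d}$. By Minkowski's inequality, the change has $L^2(\mathbb P)$ norm at most $BM^\nu h^{\nu+d}$.

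The Efron–Stein inequality [7, Theorem 3.1] bounds the variance by the sum of the mean squares of the changes caused by deleting each knot. Thus
$$\operatorname{Var}\widehat w(k)\le B(Mh)^{2\nu}/r,$$
and summation over $k$ gives the upper bound.

For the lower bound, take $S$ and $\varepsilon$ from Lemma 4.2, using case (a) if $\nu=1$ and case (b) if $\nu=2$. Up to null sets, cut $S$ and $Q\setminus S$ into finitely many pieces of positive measure and $N$-diameter at most $\varepsilon$. Let $q$ be the number of pieces of $S$. Put $m=\lceil r^{1/d}\rceil$ and copy this arrangement into all cubes $(j+Q)/m$.

Call a cube *good* if every outer piece contains a knot and the hole contains exactly $q$ knots. Since $2^{-d}\le r/m^d\le1$, the multinomial formula shows that each cube is good with probability at least $b$, once $r\ge B$.

Condition on the positions of all knots outside the holes, and on which hole contains each remaining knot. This determines the good cubes. The contents $F_j$ of the holes are now independent, and each consists of independent uniform points. By Lemma 4.1,
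$$\widehat w(k)=\sum_{j\text{ good}}f_{j,k}(F_j)+f_k,$$
where $f_k$ depends only on the other holes. If $F_j'$ is an independent copy of $F_j$, the conditional variance is thus at least
$$\frac12\sum_{j\text{ good}}\mathbb E\,|f_{j,k}(F_j')-f_{j,k}(F_j)|^2.$$

With probability at least $b$, the set $F_j$ meets all $q$ pieces of its hole and $F_j'$ lies within $\varepsilon/m$ of the boundary. The rescaled pattern is then extreme, and the difference above has modulus $m^{-d}|\widehat\eta(k/m)|$. The ratio $M/m$ is small because $r\ge Bn$. Summing over $k$, applying Lemma 4.3 and removing the conditioning, we obtain
$$\sum_{k\in\Pi_M^d}\operatorname{Var}\widehat w(k)\ge b\,m^d\,m^{-2d}\,n\,(M/m)^{2\nu}\ge b\,(n/r)^{1+2\nu/d}.\qquad\square$$

## 7. Limitations

Theorems 5.2 and 6.1 determine orders of magnitude and not leading constants. A smallness condition in Theorem 5.2(a) is necessary: for large $\gamma$ one may have $r<n$, and then $C_0=\infty$. The range $\tau\le0.91$ concerns the explicit bound (3.2) only. Stability without explicit constants is known in a larger range [1]. Finally, the lower bounds are statements about Voronoi weights, and do not restrict weights obtained by solving quadrature equations.

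## 8. Examples

Let $d\ge2$ and let $N$ be the $\ell^s$ norm, $1\le s\le\infty$, so that we may take $K=\sqrt d$. Testing (2.3) on the norming pairs
$$(e_1,e_1),\qquad(e_2,e_2),\qquad\big(2^{-1/s}(e_1+e_2),\,2^{1/s-1}(e_1+e_2)\big)$$
gives $3\beta\ge\sqrt2\,|2^{-1/s}-2^{1/s-1}|$.

For $1/4\le1/s\le3/4$, corresponding coordinates of a norming pair have equal signs and moduli $t^{1/s}$ and $t^{1-1/s}$, with $0\le t\le1$. The choice $L=I$ then gives $\beta\le B|1/2-1/s|$. For the remaining $s$ this follows from $\beta\le K$. Hence, for small $M\delta$ and uniformly in $s$,
$$\sup\kappa(\sqrt WU)-1\asymp\Big|\frac12-\frac1s\Big|\,M\delta+(M\delta)^2.$$

For the maximum norm in the plane, the effect can be computed by hand. Insert the knot $(\frac16,\frac16)$ into the lattice $\mathbb Z^2\cup(\mathbb Z^2+(\frac12,\frac12))$. In the coordinates $v_1=y_1+y_2$, $v_2=y_1-y_2$, its Voronoi region is
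$$|v_1-\tfrac13|+|v_2|<\operatorname{dist}(v_1,\mathbb Z)+\operatorname{dist}(v_2,\mathbb Z).$$
This region lies in $\frac16<v_1<\frac23$, $|v_2|<\frac23$, so its translates by $y\in\mathbb Z^2$ are disjoint. In the original coordinates, it takes the following areas from its neighbors.

| Knot | Area lost |
|---|---|
| $(0,0)$ | $1/6$ |
| $(\frac12,\frac12)$ | $1/12$ |
| $(\frac12,-\frac12)$ and $(-\frac12,\frac12)$ | $1/48$ each |
| $(1,0)$ and $(0,1)$ | $1/144$ each |

The new weight is $11/36$, and each coordinate of $\int y\,d\eta$ equals
$$\frac{11}{216}-\frac1{24}-\frac1{144}=\frac1{432}.$$
Scale the lattice by $1/m$ with $m>M$, put $k=(M,M)$, and insert the new knot in the cells $j\in J$, with $J$ as in Section 5. The mesh norm is at most $1/m$ and the separation distance is $1/(6m)$. As in (5.1) and (5.2),
$$\|H\|\ge|\widehat w(k)|\ge\frac{\pi}{432}\,\frac Mm-O\big((M/m)^3\big).$$
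With Euclidean Voronoi weights, the same knots give $\|H\|=O((M/m)^2)$.

This example also shows that, for the maximum norm, the factor $d$ in the first order term $\pi dM\delta$ of (2.2) is needed. Let $g=\lfloor d/2\rfloor$, and let $\Psi:\mathbb T^d\to\mathbb T^2$ add up the first $g$ and the next $g$ coordinates. This map preserves measure, and the $\ell^\infty$ distance from $x$ to $\Psi^{-1}(y)$ is $1/g$ times that from $\Psi x$ to $y$.

Take as knots a fine finite net in the fibers over the planar knots. As the net is refined, the total weight on each fiber tends to the planar weight, however ties are broken. The mesh norm is eventually at most $\delta=2/(gm)$, and the frequency $\Psi^{\mathsf T}k$ belongs to $\Pi_M^d$. Thus a sufficiently fine net satisfies
$$\|H\|\ge\frac{M}{150\,m}=\frac{\lfloor d/2\rfloor M\delta}{300},$$
provided $M/m$ is below an absolute constant.
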